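# Dimension and Width of Convex Fairness Constraints for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear classifiers a convex constraint can keep if all of them must satisfy equal opportunity up to $\epsilon$. The question comes from fair empirical risk minimization, where a single orthogonality constraint, which removes one feature, equalizes the mean scores of two groups. We consider models on $\mathbb R^d$ without intercept and group distributions with densities. For large $d$ and $\epsilon\ge d^{-1/6}$, we show that the best linear preprocessing that makes every model $\epsilon$-fair retains $\Theta(\epsilon^2d)$ features in the worst case. We then treat arbitrary convex constraints. For small $\epsilon$ and $d\ge\epsilon^{-30}$, we construct two Gaussian mixtures for which almost all classifiers are $\epsilon$-fair, yet every convex set of $\epsilon$-fair classifiers has relative Gaussian width at most $\epsilon\,\mathrm{polylog}(1/\epsilon)$. Relative width of order $\epsilon$ is always attainable, so this is tight up to the logarithmic factor.

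## 1 Introduction

Equal Opportunity (EO) asks a classifier to have the same true positive rate in two sensitive groups [2]. The constraint is not convex. Donini et al. [1] replace it with equality of the mean scores of the positive examples in the two groups. For linear models this is one orthogonality constraint, which can be imposed by a preprocessing step that lowers the dimension by one.

Their passage from mean scores back to EO needs a hypothesis on the learned model [1, Proposition 1], and they ask whether other relaxations would improve the method. There are two natural ways to try to remove the hypothesis. One can add orthogonality constraints until every remaining model is fair. Or one can use a nonlinear convex constraint all of whose feasible points are fair.

We determine how far each route can go in the worst case, for linear models without intercept and distributions with densities. First, when $d$ is large and $\epsilon\ge d^{-1/6}$, the number of orthogonality constraints needed for $\epsilon$-fairness is $d-\Theta(\epsilon^2d)$. Second, when $\epsilon$ is small and $d\ge\epsilon^{-30}$, general convex constraints improve on orthogonality constraints by at most a factor $\mathrm{polylog}(1/\epsilon)$ in Gaussian width. Both lower bounds allow the constraint to be designed with full knowledge of the distributions and unlimited computation.

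**Previous Work.** Related results fall into three families.

The first concerns relaxations. Lohaus et al. [3] showed that standard relaxations, including the linear one, can accept very unfair classifiers. Wu et al. [4] gave convex constraints that imply fairness, and Bendekgey and Sudderth [5] studied degeneracies of surrogates. Woodworth et al. [6] proved computational hardness of fair learning. Smola and Smola [7] showed that finitely many mean constraints cannot certify that two distributions agree. These works do not bound the size of an arbitrary convex set of fair classifiers.

The second concerns linear erasure. Equal group means suffice to hide the group from linear predictors scored by a convex loss [8]. For the zero-one loss, Haghighatkhah et al. [9] showed that the best projection along a single direction may leave the groups almost separable. Our lower bound applies to projections that remove all but $Cd^{2/3}$ directions, or fewer.

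The third is geometric. Klartag [10] proved that a measure with a density has a nearly radial $k$-dimensional marginal once $d\ge(C/\epsilon)^{Ck}$, which is sharp for his transportation metric. Our positive result follows his scheme of a change of position followed by a random projection. It needs only halfspaces to be balanced, and so reaches $k$ proportional to $d$ instead of $\log d$. When one group is the reflection of the other, fairness of a subspace is a statement about the halfspace depth of its orthogonal complement, a notion studied in [11]. To our knowledge, neither the order $\epsilon^2d$ nor the width bound for general convex sets has appeared before.

## 2 Fair Sets of Linear Models

Let $P_a$ and $P_b$ be the laws of the input $x\in\mathbb R^d$ given a positive label and membership in group $a$ or $b$. We assume that both have densities. As in [1, Section 3], a model is $x\mapsto\langle w,x\rangle$, without intercept.

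We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B$ for the unit ball. The letter $g$ denotes a standard Gaussian vector and $Z$ a standard Gaussian variable. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Fairness Definitions

**Definition 1.** The difference of EO of a model $w$ is
$$\mathrm{DEO}(w)=\big|P_a\{\langle w,x\rangle>0\}-P_b\{\langle w,x\rangle>0\}\big|.$$
A set $K\subseteq\mathbb R^d$ is *$\epsilon$-fair* if $\mathrm{DEO}(w)\le\epsilon$ for every $w\in K$.

Positive rescaling does not change a classifier, so we measure a set through the cone it generates.

**Definition 2.** The Gaussian width of a bounded set $S$ is $\mathrm{gw}(S)=\mathbb E\sup_{w\in S}\langle g,w\rangle$. The *relative width* of a nonempty set $K$ is $\omega(K)=\mathrm{gw}(\mathrm{cone}(K)\cap\mathbb B)/\sqrt d$.

Thus $\omega(K)$ is essentially the best correlation that the cone achieves with a random target direction. It is of order $\sqrt{k/d}$ for a subspace of dimension $k$.

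### 2.2 Orthogonality Constraints

Imposing $d-k$ independent orthogonality constraints restricts $w$ to a subspace of dimension $k$. So does any linear preprocessing of rank $k$. All proofs are in the supplementary material.

**Theorem 1.**

1. *For all $1\le k\le d$ and all $P_a,P_b$ with densities, there is a $C\sqrt{k/d}$-fair subspace of dimension $k$.*
2. *For every $d\ge C$ there are $P_a,P_b$, with densities and bounded supports, such that every subspace of dimension $k\ge Cd^{2/3}$ contains a model with $\mathrm{DEO}(w)\ge c\sqrt{k/d}$.*

For large $d$ and $d^{-1/6}\le\epsilon\le1$, the number of features that can always be retained is therefore $\Theta(\epsilon^2d)$. In particular, $d/2$ optimally chosen constraints may still leave a constant DEO.

The role of part 1 is to show that part 2 is sharp. Its models have true positive rates near $1/2$, and we make no claim about their accuracy.

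The constraint of [1] is computed from the positive examples alone. For subspaces chosen in this way, the unfair model of part 2 can be the one that is learned.

**Corollary 1.** *Let $P_a,P_b$ be as in Theorem 1(2), and let $V$ be a subspace of dimension $k\ge Cd^{2/3}$. There is a law for the negative class such that, with balanced labels and groups, the following holds for every $\gamma>0$. The minimizer over $V$ of $\mathbb E(1-y\langle w,x\rangle)_++\gamma|w|^2$ has DEO at least $c\sqrt{k/d}$.*

## 3 Fairness with General Convex Constraints

A small ball around a fair model is convex, approximately fair and full-dimensional. Dimension is therefore uninformative for general convex sets, and we use width.

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that, for every $0<\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-30}$, there are finite Gaussian mixtures $P_a,P_b$ on $\mathbb R^d$ with the following properties.*

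1. *Every nonempty convex $\epsilon$-fair set $K$ satisfies $\omega(K)\le\epsilon\log^{62}(1/\epsilon)$.*
2. *The unit vectors with $\mathrm{DEO}(w)>\epsilon$ form a fraction at most $2\exp(-c\epsilon^2d/\log^2(1/\epsilon))$ of the sphere.*

By part 2, fair models are abundant, so the loss in part 1 is due to convexity. The set $K$ need not be symmetric or come from a surrogate loss. In the same range of $\epsilon$ and $d$, Theorem 1(1) gives an $\epsilon$-fair subspace of relative width at least $c\epsilon$ for any two densities. Orthogonality constraints are thus optimal among convex constraints in the worst case, up to the logarithmic factor. The result is asymptotic, and we have not optimized the exponents.

Both lower bounds compare two random sums of four models from $K$. In the first sum, one summand controls the correlation between two others. In the second, that summand is resampled. Both sums lie in $\mathrm{cone}(K)$, so a gap between their expected signed DEOs exhibits an unfair model.

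For a subspace we take Gaussian summands. For a convex cone we show that, at some scale, it supports an approximately Gaussian vector of nearly full width. The hard instance has a component at every relevant scale. The approximation error can be much larger than the gap we seek, but a mixing inequality shows that it affects the gap only in relative terms.

## 4 Conclusion and Future Work

In high dimension, a convex constraint that guarantees EO for all feasible linear models must, in the worst case, exclude most fair models. This does not apply to methods that post-process or randomize the classifier [2, 12], or that search over several convex problems [3]. We leave open the correct logarithmic factor in Theorem 2 and the analogue of both theorems for a fixed nonlinear kernel.

## References

[1] M. Donini, L. Oneto, S. Ben-David, J. Shawe-Taylor, and M. Pontil. Empirical risk minimization under fairness constraints. *NeurIPS*, 2018.

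[2] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[3] M. Lohaus, M. Perrot, and U. von Luxburg. Too relaxed to be fair. *ICML*, 2020.

[4] Y. Wu, L. Zhang, and X. Wu. On convexity and bounds of fairness-aware classification. *WWW*, 2019.

[5] H. Bendekgey and E. Sudderth. Scalable and stable surrogates for flexible classifiers with fairness constraints. *NeurIPS*, 2021.

[6] B. Woodworth, S. Gunasekar, M. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

[7] D. M. Smola and A. Smola. The Pokémon theorem: fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.

[8] N. Belrose et al. LEACE: perfect linear concept erasure in closed form. arXiv:2306.03819, 2023.

[9] P. Haghighatkhah et al. Better hit the nail on the head than beat around the bush: removing protected attributes with a single projection. arXiv:2212.04273, 2022.

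[10] B. Klartag. On nearly radial marginals of high-dimensional probability measures. *J. Eur. Math. Soc.*, 2010.

[11] A. Magazinov and A. Pór. An improvement on the Rado bound for the centerline depth. arXiv:1603.01641, 2016.

[12] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[15] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

[16] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

[17] W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.

[18] V. D. Milman and G. Pisier. Gaussian processes and mixed volumes. *Ann. Probab.*, 1987.

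[19] E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. arXiv:1402.0209, 2014.

[20] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

# Supplementary Material

## A Proofs

We use Gaussian concentration, the Gaussian Poincaré inequality, volumetric net bounds, and the inequalities of Bernstein, Chevet, Sudakov and Urysohn in their textbook forms [13, 14]. The norm $\|\cdot\|_2$ is that of $L_2$ of the standard Gaussian measure.

### A.1 Proof of Theorem 1(1)

The measure $(P_a+P_b)/2$ has a density. Hence there is an invertible $T$ such that, under this measure, $z=Tx/|Tx|$ satisfies $\mathbb Ezz^\top=\mathrm{Id}/d$ (see [15] and [10, Section 5]). Let $\nu$ be the law of $z$ under either $P_a$ or $P_b$. Then $\int zz^\top d\nu\preceq2\,\mathrm{Id}/d$. Let $G$ be a standard Gaussian $k\times d$ matrix.

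The geometric Brascamp–Lieb inequality [16] has the following Gaussian form. If $z_i$ are unit vectors and $c_i\ge0$ satisfy $\sum c_iz_iz_i^\top\preceq\mathrm{Id}$, then for all $\psi_i\ge0$,
$$\mathbb E\prod_i\psi_i(Gz_i)^{c_i}\le\prod_i(\mathbb E\psi_i(g))^{c_i}.$$
(The usual statement assumes equality with $\mathrm{Id}$, which is reached by adding vectors with $\psi_i=1$.) Apply it to $N$ independent samples from $\nu$ with $c_i=d/(3N)$, and let $N\to\infty$. For bounded measurable $\varphi$ this gives
$$\mathbb E\exp\Big(\frac d3\int\varphi(Gz)\,d\nu\Big)\le\big(\mathbb Ee^{\varphi(g)}\big)^{d/3}.$$
If $|\varphi|\le1$, $\mathbb E\varphi(g)=0$ and $\mathbb E\varphi(g)^2\le v$, then $\mathbb Ee^{s\varphi(g)}\le e^{s^2v}$ for $|s|\le1$. Any family of $N$ such functions therefore satisfies
$$\mathbb E\max_\varphi\Big|\int\varphi(Gz)\,d\nu\Big|\le C\sqrt{\frac{v\log 2N}d}+C\,\frac{\log 2N}d.\tag{1}$$

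Put $p=k/d$ and $\varphi_\theta=\mathbf 1\{\langle\theta,\cdot\rangle>\sqrt p\}$ for unit $\theta\in\mathbb R^k$. By rotation invariance, $\varphi_\theta-\varphi_{\theta'}$ has mean zero and second moment at most $C|\theta-\theta'|$. Take $2^{-j}$-nets $\mathcal N_j$ of the sphere, of size at most $(3\cdot2^j)^k$, for $0\le j\le j_0=\lceil\log_2(1/p)\rceil$. Link each point to a nearest point of the previous net. Applying (1) at every level gives
$$\mathbb E\max_{\theta\in\mathcal N_{j_0}}\Big|\int\varphi_\theta(Gz)\,d\nu-\mathbb P\{Z>\sqrt p\}\Big|\le C\sum_{j\le j_0}\Big(\sqrt{2^{-j}(j+1)p}+(j+1)p\Big)\le C\sqrt p.$$
Every unit $\theta$ is within $p$ of some $\theta'\in\mathcal N_{j_0}$, and Chebyshev's inequality gives
$$\nu\{|\langle\theta-\theta',Gz\rangle|>\sqrt p\}\le2p\|G\|^2/d.$$
Since $\mathbb E\|G\|^2\le Cd$, we obtain $\mathbb E\sup_\theta\big(\tfrac12-\nu\{\langle\theta,Gz\rangle>0\}\big)_+\le C\sqrt p$. Replacing $\theta$ with $-\theta$ bounds the opposite deviation.

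So for some $G$ of rank $k$, every model $T^\top G^\top\theta$ with $\theta\ne0$ has true positive rate within $C\sqrt p$ of $1/2$ in both groups. ∎

### A.2 A Test for Unfairness

In both hard instances $P_b$ is the reflection of $P_a$ through the origin. Then
$$\mathrm{DEO}(w)=|F(w)|,\qquad F(w)=\mathbb E_{x\sim P_a}\operatorname{sign}\langle w,x\rangle.$$

Let $U$ map $\mathbb R^k$ to the symmetric $k\times k$ matrices of norm at most $1/2$, and let it be $\ell$-Lipschitz in operator norm. Let $g_0,g_1,g_1'$ be independent standard Gaussian vectors in $\mathbb R^k$. Given these, let $g_2,g_3$ be jointly Gaussian, each standard, with cross-covariance $U(g_1)$.

Put $\mathrm{sg}_\beta(t)=\max(-1,\min(1,t/\beta))$ for $\beta>0$, and $\mathrm{sg}_0=\operatorname{sign}$. For real $h\in L_2$ define
$$\Psi_\beta(h)=\mathbb E\,\mathrm{sg}_\beta\big(h(g_0)+h(g_1)+h(g_2)+h(g_3)\big)-\mathbb E\,\mathrm{sg}_\beta\big(h(g_0)+h(g_1')+h(g_2)+h(g_3)\big).$$
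For complex $h_1,h_2,h_3\in L_2$ define
$$\Lambda(h_1,h_2,h_3)=\mathbb E\big[(h_1(g_1)-\mathbb Eh_1)\,h_2(g_2)\,h_3(g_3)\big].$$
The next bound is a Gaussian analogue of three-term mixing in quasirandom groups [17].

**Lemma 1.** $|\Lambda(h_1,h_2,h_3)|\le2\ell\,\|h_1\|_2\|h_2\|_2\|h_3\|_2$.

**Proof.** Let $\hat h_{2,j},\hat h_{3,j}$ be the normalized Hermite coefficient tensors of order $j$. By Mehler's formula,
$$\Phi(g_1):=\mathbb E[h_2(g_2)h_3(g_3)\mid g_1]=\sum_{j\ge0}\big\langle\hat h_{2,j},U(g_1)^{\otimes j}\hat h_{3,j}\big\rangle,$$
where the pairing is bilinear. Matrices $U,U'$ of norm at most $1/2$ satisfy $\|U^{\otimes j}-U'^{\otimes j}\|\le j2^{1-j}\|U-U'\|\le\|U-U'\|$. Hence $\Phi$ is Lipschitz with constant $\ell\|h_2\|_2\|h_3\|_2$. Apply the Poincaré inequality to its real and imaginary parts, and then Cauchy–Schwarz. ∎

Write $\chi_h(t)=\mathbb Ee^{\mathrm ith}$ and $\Lambda_h(t)=\Lambda(e^{\mathrm ith},e^{\mathrm ith},e^{\mathrm ith})$. For $\beta>0$ we have $\mathrm{sg}_\beta(s)=\frac2\pi\int_0^\infty\sin(ts)\operatorname{sinc}(\beta t)\frac{dt}t$, where $\operatorname{sinc}t=(\sin t)/t$. Fubini's theorem gives
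$$\Psi_\beta(h)=\frac2\pi\int_0^\infty\operatorname{Im}\big[\chi_h(t)\Lambda_h(t)\big]\operatorname{sinc}(\beta t)\,\frac{dt}t.\tag{2}$$
By Lemma 1 and trilinearity,
$$|\Lambda_h(t)|\le2\ell,\qquad|\Lambda_h-\Lambda_{h'}|(t)+|\chi_h\Lambda_h-\chi_{h'}\Lambda_{h'}|(t)\le C\ell\,\|e^{\mathrm ith}-e^{\mathrm ith'}\|_2.\tag{3}$$

**Lemma 2.** *Let $u,u'$ be unit vectors, $\beta\ge0$, $\alpha\in\mathbb R$ and $0\le\theta\le1/2$. Put $\Delta=\mathbb E|u^\top U(g)u-\theta\sin\langle u,g\rangle|$ and*
$$H_\beta(\alpha)=\frac2{\pi\sqrt e}\int_0^\infty t\sinh(t)\,e^{-2t^2}\cos(4\alpha t)\operatorname{sinc}(\beta t)\,dt.$$
*Then*

1. $|\Psi_\beta(\alpha+\langle u,\cdot\rangle)+\theta H_\beta(\alpha)|\le C(\Delta+\theta^2)$;
2. $|\Psi_\beta(\langle u,\cdot\rangle)-\Psi_\beta(\langle u',\cdot\rangle)|\le C\ell|u-u'|$.

**Proof.** By dominated convergence we may assume $\beta>0$. Let $h=\alpha+\langle u,\cdot\rangle$, $Z=\langle u,g_1\rangle$ and $q=u^\top U(g_1)u$. Given $g_1$, the variable $\langle u,g_2+g_3\rangle$ is centered Gaussian with variance $2+2q$. Thus
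$$\chi_h(t)\Lambda_h(t)=e^{4\mathrm i\alpha t-3t^2/2}\,\mathbb E\big[(e^{\mathrm itZ}-e^{-t^2/2})e^{-t^2q}\big].$$
Since $|q|\le1/2$,
$$|e^{-t^2q}-1+t^2\theta\sin Z|\le e^{t^2/2}\big(t^2|q-\theta\sin Z|+t^4\theta^2\big).$$
Also $\mathbb E[e^{\mathrm itZ}\sin Z]=\mathrm i\,e^{-(t^2+1)/2}\sinh t$. Substitution in (2) proves the first claim.

In the second claim both functions have $\chi(t)=e^{-t^2/2}$, and by (3) their $\Lambda$ terms differ by at most $C\ell t|u-u'|$. The claim follows from (2). ∎

We now show that Gaussian points admit a suitable $U$ on every subspace, including subspaces chosen after seeing the points.

**Lemma 3.** *Let $n\ge d\ge C$, and let $x_1,\dots,x_n$ be independent standard Gaussian vectors in $\mathbb R^d$. With probability at least $0.9$ the following holds for every integer $k\in[n^{2/3},d]$, every linear isometry $W:\mathbb R^k\to\mathbb R^d$ and every $I\subseteq[n]$ with $|I|\ge k$. Put $\eta=c_0\sqrt{k/|I|}$, where $c_0\le1/2$ is an absolute constant. There are unit vectors $u_i\in\mathbb R^k$, numbers $\xi_i\ge0$ and a map $U$ as above with $\ell\le C\eta$, such that*
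$$\sum_i\big|W^\top x_i/\sqrt k-u_i\big|^2\le Cd\log(en/d),\tag{4}$$
$$\mathbb E\big|u_i^\top U(g)u_i-\eta\mathbf 1_{i\in I}\sin\langle u_i,g\rangle\big|\le C\eta^2\mathbf 1_{i\in I}+\eta\xi_i,\qquad\sum_i\xi_i\le Cn^{5/6}.\tag{5}$$

**Proof.** *Typical configurations.* Fix $k$ and $I$. Let $\Gamma$ be a standard Gaussian $n\times k$ matrix with rows $\gamma_i$, and define
$$u_i=\frac{\gamma_i}{|\gamma_i|},\qquad M(g)=\sum_{i\in I}\sin\langle u_i,g\rangle\,u_iu_i^\top,\qquad\xi_j=\mathbb E_g\Big|\sum_{i\in I\setminus\{j\}}\sin\langle u_i,g\rangle\langle u_i,u_j\rangle^2\Big|.$$
With suitable constants, each of the following holds with probability at least $0.9$, by Markov's inequality and the stated estimate.

- **(a)** $\sum_i|\gamma_i/\sqrt k-u_i|^2\le Cd$. The expectation is at most $2n/k\le2d$.
- **(b)** $\sum_i|\langle u_i,v\rangle|^3\le C$ for all unit $v$. Chevet's inequality gives $\mathbb E\sup_{|v|=1}\|\Gamma v\|_{\ell_3}\le\sqrt k+Cn^{1/3}\le C\sqrt k$. Also $\min_i|\gamma_i|\ge\sqrt k/2$ except with probability $ne^{-ck}$.
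- **(c)** $\mathbb E_g\|M(g)\|\le C_1\sqrt{|I|/k}$. For fixed $g$ and unit $v$, the terms of $v^\top M(g)v$ are independent, symmetric and of subexponential norm at most $C/k$. Bernstein's inequality on a $1/4$-net gives $\mathbb E_\Gamma\|M(g)\|\le C(\sqrt{|I|k}+k)/k$.
- **(d)** $\sum_j\xi_j\le Cn^{5/6}$. Given $g$ and $u_j$, the terms defining $\xi_j$ are independent and symmetric, with variance at most $3/k^2$. So $\mathbb E\xi_j\le\sqrt{3n}/k\le Cn^{-1/6}$.

The set $\mathcal G_{k,I}$ of matrices satisfying (a)–(d) thus has Gaussian measure at least $1/2$.

*The map $U$.* Fix $\Gamma\in\mathcal G_{k,I}$. By (b) and Hölder's inequality, $M$ is $C$-Lipschitz. Take $c_0\le1/(4C_1)$ and set $U=\eta M/\max(1,2\eta\|M\|)$. Radial retraction onto a norm ball is $2$-Lipschitz, so $\ell\le C\eta$. Since $\eta\,\mathbb E\|M\|\le1/4$ and $s-1/4\le s^2$ for all real $s$,
$$\|U-\eta M\|=(\eta\|M\|-1/2)_+\le\eta^2(\|M\|-\mathbb E\|M\|)^2.$$
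By the Poincaré inequality the right side has mean at most $C\eta^2$. This gives (5) for $i\in I$. For $i\notin I$, use $|u_i^\top Uu_i|\le\eta|u_i^\top Mu_i|$.

*All subspaces.* Let $X$ have rows $x_i$. For fixed $W$ the matrix $XW$ is standard Gaussian. Its Frobenius distance from $\mathcal G_{k,I}$ therefore exceeds $t$ with probability at most $e^{-t^2/2}$.

The isometries have a $\sqrt{d/n}$-net in operator norm of size at most $(3\sqrt{n/d})^{dk}$. There are at most $2^n\le e^{dk}$ sets $I$. So with $t^2=Cdk\log(en/d)$ we can take a union bound over the net, $I$ and $k$.

Except with probability $e^{-n/2}$ we have $\|X\|\le3\sqrt n$. Passing from the net to an arbitrary $W$ then adds at most $3\sqrt{dk}$ to the distance. Hence every $XW$ is within $C\sqrt{dk\log(en/d)}$ of some $\Gamma\in\mathcal G_{k,I}$. Together with (a), this gives (4). ∎

### A.3 Proofs of Theorem 1(2) and Corollary 1

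**Proof of Theorem 1(2).** Let $n=Ad$ for a large integer constant $A$, and fix points as in Lemma 3. Let $P_a$ be the law of $x=x_i+\zeta$, where $i$ is uniform in $[n]$ and $\zeta$ is independent and uniform in $\mathbb B$.

Let $V$ be the range of an isometry $W$ with $k\ge n^{2/3}$. Apply Lemma 3 with $I=[n]$, so that $\eta=c_0\sqrt{k/(Ad)}$. Put $u(x)=W^\top x/|W^\top x|$, which is defined almost surely. By Fubini's theorem and scale invariance of the sign,
$$\mathbb EF\big(W(g_0+g_1+g_2+g_3)\big)-\mathbb EF\big(W(g_0+g_1'+g_2+g_3)\big)=\mathbb E_x\Psi_0(\langle u(x),\cdot\rangle).$$
We have $|u(x)-u_i|\le2|W^\top x/\sqrt k-u_i|$. Lemma 2 with (4) and (5) therefore bounds the right side from above by
$$-\eta H_0(0)+C\eta\Big(\sqrt{\log(eA)/A}+k^{-1/2}+\eta+n^{-1/6}\Big).$$
Here $H_0(0)>0$ and $\eta\le A^{-1/2}$. For large $A$ and $d$ the bound is at most $-\eta H_0(0)/2$. It follows that $\sup_V|F|\ge\eta H_0(0)/4$. ∎

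**Proof of Corollary 1.** Choose a unit $w_0\in V$ with $\mathrm{DEO}(w_0)\ge c\sqrt{k/d}$. Let $R\mathbb B$ contain the supports of $P_a$ and $P_b$, and place the negative class at $-Rw_0$. The positive class has mean zero. By Jensen's inequality the objective is at least
$$\tfrac12+\tfrac12(1-R\langle w,w_0\rangle)_++\gamma|w|^2,$$
with equality when $|w|\le1/R$. This lower bound has the unique minimizer $\min\{1/R,R/(4\gamma)\}\,w_0$, at which equality holds. So the objective has the same unique minimizer. ∎

### A.4 Approximately Gaussian Vectors in Convex Cones

The volume radius of a set in a $j$-dimensional space is the radius of the ball of the same volume. Let $v_j(D)$ be the largest volume radius of a $j$-dimensional orthogonal projection of $D$. We use the Milman–Pisier theorem [18] with Pisier's bound on the Rademacher projection, as stated in [19, Theorem 1.5 and (2.8)]. If $D$ is an origin-symmetric convex body with $\rho_1\mathbb B\subseteq D\subseteq\rho_2\mathbb B$, then
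$$\mathrm{gw}(D)\le C\log(1+\rho_2/\rho_1)\sum_{j=1}^dv_j(D)/\sqrt j.\tag{6}$$
The linearization step below borrows the use of Mehler's operator from the theory of $K$-convexity [14].

**Lemma 4.** *Let $0<\omega\le c$, $\lambda=\log(1/\omega)$ and $0<\delta\le1$. Let $K$ be a closed convex cone with $\omega(K)\ge\omega$. There are a unit vector $m$, a linear isometry $W:\mathbb R^k\to\mathbb R^d$, an integer power of two $r\le\delta$, and a measurable $f:\mathbb R^k\to K$ such that $|f-m|\le1/2$ everywhere and*
$$r\sqrt{k/d}\ge c\,\delta\omega/\lambda^{10},\qquad\mathbb E\big|f(g)-m-rWg/\sqrt k\big|^2\le\delta^2r^2.$$

**Proof.** *Choosing a scale.* Shrink $K\cap\mathbb B$ to a set $K_0$ with $\mathrm{gw}(K_0)=\omega\sqrt d$. Apply (6) to $D=K_0-K_0+\omega^2\mathbb B\subseteq3\mathbb B$. The terms with $j\le\omega^4d$ contribute at most $C\lambda\omega^2\sqrt d\le\omega\sqrt d/2$. Over the remaining indices, $\sum1/j\le C\lambda$. So there is a subspace $E$, of some dimension $j$, on which the projection $\Pi_ED$ has volume radius at least $cR/\lambda^2$, where $R=\omega\sqrt{d/j}\ge\omega$.

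*Localizing.* By Sudakov's inequality, $K_0$ is covered by at most $e^j$ balls of radius $CR$. Call their nonempty intersections with $K_0$ pieces. The sets $K'-K''+\omega^2\mathbb B$, over pairs of pieces, cover $D$. One of them therefore has a projection on $E$ of volume radius at least $e^{-2}cR/\lambda^2$.

Apply Urysohn's inequality to this projection. Gaussian width is additive under Minkowski sums, and the ball contributes at most $\omega R\sqrt j$. We obtain a compact convex piece $K'$ of diameter at most $CR$ with
$$\mathrm{gw}(\Pi_EK')\ge c_1R\sqrt j/\lambda^2.$$

*Linearizing.* For $g\in E$, let $f_0(g)$ be a measurable maximizer of $\langle g,\cdot\rangle$ over $K'$. Put $m_0=\mathbb Ef_0$, and let $J=\mathbb Ef_0(g)g^\top$, a map from $E$ to $\mathbb R^d$. Its singular values satisfy
$$\sum_is_i\ge\mathbb E\langle f_0(g),g\rangle\ge c_1R\sqrt j/\lambda^2,\qquad\sum_is_i^2\le\mathbb E|f_0-m_0|^2\le\min(1,CR^2).$$
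Let $k$ be the number of singular values that are at least $\theta=c_1R/(2\lambda^2\sqrt j)$. Cauchy–Schwarz gives $k\ge cj/\lambda^4$, and so $cR/\lambda^4\le\theta\sqrt k\le1$. The singular value decomposition gives an isometry $W$ and a map $Q:\mathbb R^k\to E$ with $\|Q\|\le1$ and $JQ=\theta W$.

Put $\rho=c_2\delta/\lambda^4$ and $r_0=\rho\theta\sqrt k$, and define
$$f_1(g)=\mathbb E_{g'}f_0\big(\rho Qg+(\mathrm{Id}-\rho^2QQ^\top)^{1/2}g'\big)\in K'.$$
This operation applies $(\rho Q^\top)^{\otimes l}$ to the Hermite coefficients of order $l$. Hence $f_1(g)$ differs from $m_0+r_0Wg/\sqrt k$ by at most $C\rho^2R$ in $L_2$. For small $c_2$ this is at most $\delta r_0$. Moreover $r_0\le\delta$ and $r_0\sqrt k=\rho\theta k\ge c\delta\omega\sqrt d/\lambda^{10}$.

*Normalizing.* Let $m=m_0/|m_0|$, or any unit vector of $K$ if $m_0=0$. Choose a power of two $r\in(r_0/8,r_0/4]$ and set $f=m+(r/r_0)(f_1-m_0)$. Then $f$ takes values in $K$, because $m-(r/r_0)m_0$ is a nonnegative multiple of $m$. The other claims follow by scaling, using $|f_1-m_0|\le2$. ∎

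The next lemma shows that the test tolerates this approximation. Both bounds carry the factor $\ell$.

**Lemma 5.** *Let $h^0=\alpha+\langle u,\cdot\rangle$ with $|u|=1$. Let $h\in L_2$ be real, $\kappa=\|h-h^0\|_2$ and $0<\beta\le1/e$. Then*

1. $|\Psi_\beta(h)-\Psi_\beta(h^0)|\le C\ell\,\kappa^{1/4}\log(1/\beta)$;
2. *if $|\alpha|\ge1$, then* $|\Psi_\beta(h)-\Psi_\beta(h^0)|\le C\ell\,(\kappa/|\alpha|+\alpha^{-2})\log(|\alpha|/\beta)$.

**Proof.** For $s\ge1$ we have
$$\int_0^\infty\min(1,st)\,|\operatorname{sinc}\beta t|\,\frac{dt}t\le C\log(s/\beta).\tag{7}$$

*Part 1.* If $\kappa\ge1$, the claim follows from (2), (3) and (7). Suppose $0<\kappa<1$ and put $T=\kappa^{-1/2}$. By (3), the range $t\le T$ in (2) contributes at most $C\ell T\kappa=C\ell\sqrt\kappa$ to the difference. For $S\ge T$ and independent $g,g'$,
$$\frac1S\int_S^{2S}|\chi_h|^2dt\le\frac CS\int_{\mathbb R}|\chi_h|^2e^{-t^2/(2S^2)}dt\le C\,\mathbb Ee^{-T^2(h(g)-h(g'))^2/2}\le C\Big(\frac1T+T\kappa\Big)\le C\sqrt\kappa.$$
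The third inequality compares $h$ with $h^0$, using that $s\mapsto e^{-T^2s^2/2}$ is $T$-Lipschitz. The same bound holds for $h^0$. By Cauchy–Schwarz and the first bound in (3), the range $[S,2S]$ contributes at most $C\ell\kappa^{1/4}\min(1,1/(\beta S))$. Now sum over $S=2^jT$, $j\ge0$.

*Part 2.* Clip $h$ to $[\alpha-|\alpha|/2,\alpha+|\alpha|/2]$ and call the result $\bar h$. Then $\Psi_\beta(\bar h)=0$, since $\mathrm{sg}_\beta$ is constant on sums of four values of $\bar h$. Put $p=\kappa/|\alpha|+\alpha^{-2}$. Chebyshev's inequality and the Gaussian tail give $\mathbb P\{h\ne\bar h\}\le Cp^2$ and $\|h-\bar h\|_2\le C|\alpha|p$. Hence
$$\|e^{\mathrm ith}-e^{\mathrm it\bar h}\|_2\le Cp\min(1,|\alpha|t).$$
By (2), (3) and (7), $|\Psi_\beta(h)|\le C\ell p\log(|\alpha|/\beta)$. The same argument applies to $h^0$. ∎

### A.5 Proof of Theorem 2

**The instance.** Set
$$\omega=\epsilon\log^{62}(1/\epsilon),\qquad\lambda=\log(1/\omega),\qquad\delta=\lambda^{-25},\qquad A=\lceil\delta^{-2}\rceil.$$
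Throughout, $\epsilon_0$ is small enough that $\omega$ is below any required absolute constant. Note that $d\ge\omega^{-30}$.

Let $\mathcal R$ be the set of integer powers of two in $[\omega^2,\delta]$, so that $|\mathcal R|\le3\lambda$. For each $\sigma\in\mathcal R$ take a block $N_\sigma$ of $n_\sigma=Ad/\sigma$ indices. Their total number is $n\le d/\omega^3$.

We fix points $x_1,\dots,x_n$ that satisfy the conclusion of Lemma 3 and the following two properties, for all unit vectors $m,v$.

- **(S1)** For $\sigma\in\mathcal R$ and $\sigma\le\tau\le1$, the number of $i\in N_\sigma$ with $|\langle m,x_i\rangle|\le\tau$ lies between $c\tau n_\sigma$ and $C\tau n_\sigma$.
- **(S2)** For all weights $p_i\in[0,1]$, we have $\sum_ip_i\langle v,x_i\rangle^2\le C\lambda(d+\sum_ip_i)$.

Independent Gaussian points have each property with probability at least $0.9$, so such a choice exists. Property (S1) follows from the relative Vapnik–Chervonenkis inequalities [20, Section 5]. Indeed, slabs have VC dimension $O(d)$, these slabs have Gaussian measure of order $\tau$, and $\tau n_\sigma\ge Ad\ge Cd\log(en/d)$. For (S2), a given set of $s\ge d$ rows has operator norm above $2\sqrt s+t$ with probability at most $e^{-t^2/2}$. Take $t^2=C\lambda s$ and a union bound over the at most $(en/d)^s$ such sets, for every $s$. The weighted sum is at most the sum of its $\max(d,\lceil\sum p_i\rceil)$ largest unweighted terms.

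To draw $x\sim P_a$, choose $\sigma$ uniformly in $\mathcal R$, then $i$ uniformly in $N_\sigma$, and let $x=x_i+\sigma\zeta$ with $\zeta$ standard Gaussian. We write $\mathbb E_x$ for expectation over $(\sigma,i,\zeta)$.

**Slab estimates.** We claim that for all unit $m,v$ and all $\tau>0$,
$$P_a\{|\langle m,x\rangle|\le\tau\}\le C\tau,\qquad\mathbb E_x\big[\langle v,x\rangle^2\mathbf 1\{|\langle m,x\rangle|\le\tau\}\big]\le C\lambda\tau.\tag{8}$$
Condition on $\sigma$, and let $p_i$ be the probability that $x_i+\sigma\zeta$ lies in the slab. With $p_*=\min(1,\tau/\sigma)$ and $\tau_*=\max(\tau,\sigma)$, we have
$$p_i\le p_*,\qquad p_i\le Cp_*e^{-|\langle m,x_i\rangle|/\tau_*},\qquad p_*\tau_*=\tau.$$
The upper bound in (S1), which is trivial for widths above $1$, gives $\sum_{N_\sigma}p_i\le C\tau n_\sigma$. This proves the first estimate.

Property (S2) with weights $p_i/p_*$ gives $\sum_{N_\sigma}p_i\langle v,x_i\rangle^2\le C\lambda\tau n_\sigma$. If $v\perp m$, then $\langle v,\zeta\rangle$ is independent of the slab event and the second estimate follows. If $v=m$, its left side is at most $\min(\tau^2,C\lambda)\le C\lambda\tau$. Decomposing a general $v$ completes the proof of (8).

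**Proof of part 2.** Let $w,w'$ be unit vectors with $w-w'=tv$, where $|v|=1$ and $t>0$. Their signs at $x$ can differ only if $|\langle w,x\rangle|\le t|\langle v,x\rangle|$. Split according to the dyadic size of $|\langle w,x\rangle|/t$. By (8), this event has probability at most
$$Ct+\sum_{j\ge0}4^{-j}\,C\lambda2^{j+1}t\le C\lambda t.$$
So $F$ is odd and $C\lambda$-Lipschitz on the sphere. Concentration of measure gives part 2.

**Proof of part 1.** Suppose that $K$ is convex and $\epsilon$-fair with $\omega(K)\ge\omega$. The function $F$ is scale invariant and continuous away from $0$, and $F(0)=0$. We may thus assume that $K$ is a closed convex cone.

Take $k,m,W,r,f$ from Lemma 4. Then
$$r\sqrt{k/d}\ge c\omega/\lambda^{35}\ge\omega^2.\tag{9}$$
In particular $r\in\mathcal R$ and $k\ge\omega^4d\ge n^{2/3}$. Let
$$I=\{i\in N_r:|\langle m,x_i\rangle|\le r\}.$$
By (S1), $|I|$ is of order $rn_r=Ad$, and in particular $|I|\ge k$. Apply Lemma 3 to $W$ and $I$. The resulting $\eta$ is of order $\delta\sqrt{k/d}$, so $c\omega/\lambda^{35}\le\eta\le C\delta$.

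Put $\beta=\omega^2$. For $x=x_i+\sigma\zeta$ define
$$h_x(g)=\frac{\langle f(g),x\rangle}r,\qquad\alpha_x=\frac{\langle m,x\rangle}r,\qquad h_x^0=\alpha_x+\langle u_i,\cdot\rangle,\qquad\kappa_x=\|h_x-h_x^0\|_2.$$

*Step 1: fairness makes the test small.* Any sum $w$ of four values of $f$ lies in $K$ and has $|w|\ge2$. By (8), $\mathbb E_x\mathrm{sg}_\beta(\langle w,x\rangle/r)$ is within $C\beta r$ of $F(w)$. Therefore
$$|\mathbb E_x\Psi_\beta(h_x)|\le2\epsilon+C\omega^2r.\tag{10}$$

*Step 2: the test is large on the Gaussian approximation.* Given $i\in I$, the variable $\alpha_x$ has the law of $s+Z$ for some $|s|\le1$. Averaging over $Z$ multiplies the integrand of $H_0(s)$ by $e^{-8t^2}$, and the resulting Gaussian integral is
$$\mathbb EH_0(s+Z)=c_3\,e^{-2s^2/5}\big(\cos(s/5)-4s\sin(s/5)\big)$$
with an absolute constant $c_3>0$. The bracket is at least $0.98-0.8$. Since $|H_\beta-H_0|\le C\beta^2$, we get $\mathbb E[H_\beta(\alpha_x)\mid i]\ge c$ for every $i\in I$.

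The event $i\in I$ has probability at least $cr/\lambda$. Each index has probability at most $1/d$, so $\mathbb E_x\xi_i\le Cn^{5/6}/d\le C\omega^{5/2}\le C\sqrt\omega\,r$. Lemma 2(1) with $\theta=\eta\mathbf 1_{i\in I}$, together with (5), now gives
$$\mathbb E_x\Psi_\beta(h_x^0)\le-\eta(c-C\eta)\,\mathbb P\{i\in I\}+C\eta\sqrt\omega\,r\le-c\eta r/\lambda.\tag{11}$$

*Step 3: the approximation error is smaller.* Let $\varrho(g)=f(g)-m-rWg/\sqrt k$. Then
$$\kappa_x\le\frac{\|\langle\varrho,x\rangle\|_2}r+\Big|\frac{W^\top x_i}{\sqrt k}-u_i\Big|+\frac{\sigma|W^\top\zeta|}{\sqrt k}.$$
Fix $t\ge1$. We bound the expectation of the square of each term times $\mathbf 1\{|\alpha_x|\le t\}$.

- For the first term, (8) and Lemma 4 give $C\lambda tr\delta^2$.
- For the second, the probability of choosing a given $i\in N_\sigma$ and landing in the slab is at most $tr/(\sigma n_\sigma)=tr/(Ad)$. So (4) gives $C\lambda tr/A$.
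- For the third, the component of $\zeta$ orthogonal to $m$ is independent of the slab event and contributes at most $C\delta^2tr$. The component along $m$ contributes at most $C\delta^2/k\le C\delta^2tr$.

Consequently, for $t\ge1$,
$$\mathbb P\{|\alpha_x|\le t\}\le Ctr,\qquad\mathbb E_x\big[\kappa_x^2\mathbf 1\{|\alpha_x|\le t\}\big]\le C\delta^2\lambda tr.\tag{12}$$

Write $D_x=|\Psi_\beta(h_x)-\Psi_\beta(h_x^0)|$. Lemma 5(1), Hölder's inequality and (12) give
$$\mathbb E_x\big[D_x\mathbf 1\{|\alpha_x|\le\lambda^3\}\big]\le C\eta\lambda\cdot\lambda^3r\,(\delta^2\lambda)^{1/8}\le C\eta r/\lambda^2.$$
By Lemma 5(2), Cauchy–Schwarz and (12), the shell $t<|\alpha_x|\le2t$ contributes at most
$$C\eta\log(2t/\beta)\Big(\delta\sqrt\lambda\,r\min\{1,(tr)^{-1/2}\}+\frac rt\Big).$$
The minimum appears because the shell has probability at most $\min(1,Ctr)$. Since $r\ge\omega^2$, the sum over $t=2^j\lambda^3$, $j\ge0$, is at most $C\eta r(\delta\lambda^{5/2}+\lambda^{-2})$. Hence
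$$\mathbb E_xD_x\le C\eta r/\lambda^2.\tag{13}$$

*Step 4: conclusion.* Combining (10), (11) and (13),
$$2\epsilon\ge c\eta r/\lambda-C\eta r/\lambda^2-C\omega^2r.$$
For small $\omega$ the two negative terms total at most half of the first term, because $\eta\ge c\omega/\lambda^{35}$. Using (9) and $\lambda\le\log(1/\epsilon)$, we obtain
$$\epsilon\ge\frac{c\,\delta r\sqrt{k/d}}\lambda\ge\frac{c\,\omega}{\lambda^{61}}\ge c\,\epsilon\log(1/\epsilon).$$
This is a contradiction when $\epsilon_0$ is small enough. ∎
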